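# Optimal Running Time of Threshold Races in Noisy Genetic Programming, for Every λ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study races that hold λ mutations at a time and may discard one only when its empirical average is at most ε. Evaluations are wins or losses. A mutation has fitness q with probability f, and fitness at most 0 otherwise. For f, q, δ ≤ 1/4, we determine up to absolute constants how many evaluations the best such race, knowing f and q, needs to find a good mutation with probability 1−δ. The unconstrained optimum is reached if and only if λ = Ω(log(1/δ)/f) or ε = Ω(q). When ε = 0, bad mutations are neutral, and f → 0 with λ and q fixed, we find the optimal limit law of the running time. Its mean corresponds to 1/(2(λ−2)f²q²) evaluations if λ ≥ 3, and is infinite otherwise. A race that knows neither f nor q attains this law up to its risk δ.

## 1 Introduction

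**Races** decide which mutations of a program deserve more noisy evaluations. Hoock and Teytaud [6] analyze a (1+λ) algorithm built on Bernstein races, when a fraction f of the mutations have fitness q. If the rejection threshold ε is much smaller than q, they recommend λ ≈ log δ/log(1−f), at a cost of order λ log(λ/(qδ))/q². If ε = q, they find that λ hardly matters. If q is unknown, they reject mutations whose average is negative, and conclude only that the running time is finite.

All their races hold at most λ mutations, and none discards a mutation whose average is above a threshold. We ask how fast any algorithm with these two features can be.

**Earlier bounds** show no effect of λ. With unrestricted discarding, the task is the most biased coin problem. A sequential test applied to one coin at a time is then optimal [2, 11], and stays within logarithmic factors of optimal when adapted to unknown parameters [9]. De Heide et al. [5] show that the error after t evaluations is Ω(exp(−O(fq²t))). Gong and Sellke [4] treat reservoirs without a gap. In a related streaming problem, storing one coin already gives the optimal sample complexity [1]. Rejection on the sign of an empirical difference is also used in algorithm configuration [7]. We know of no lower bound for all algorithms subject to both a population bound and a rejection threshold.

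**Our first result** is a tight trade-off, for win/loss evaluations and f, q, δ ≤ 1/4. Put ℓ = ln(1/δ) and

$$\Psi(s)=\ln(1+fq\sqrt s)+\epsilon\min(\epsilon,fq)\,s .$$

The number of evaluations needed by the best race, which may know f and q, is

$$T^*=\Theta\Big(\lambda\,\Psi^{-1}(\ell/\lambda)+\frac{\ell}{fq^2}\Big).\tag{1}$$

The constants are absolute. Thus a population of the order proposed in [6] is necessary for optimality whenever ε ≪ q. At that size, the cost in [6] can be reduced by its logarithmic factor and by no more.

**Our second result** is exact. It concerns ε = 0 and neutral bad mutations, as f → 0 with λ and q fixed. Always evaluating the mutation with the *smallest* lead over the parent is then asymptotically optimal in distribution, up to the risk δ. The resulting progress rate, defined as the inverse mean of the limit law, is 2(λ−2)f²q² for λ ≥ 3 and zero for λ ≤ 2.

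## 2 Framework and notations

Throughout, f, q, δ ∈ (0, 1/4], ε ≥ 0, γ = fq and ℓ = ln(1/δ). The letters c and C denote positive absolute constants that may change from line to line.

**Mutations.** Fitness is measured relative to the parent. Mutations have i.i.d. fitnesses μ and are observed only through evaluations, which are independent ±1 variables of mean μ. An *instance* is a law under which μ = q (*good*) with probability f, and μ ≤ 0 (*bad*) otherwise. In the *neutral instance*, bad mutations have μ = 0. For a given mutation, n is its number of evaluations and S = Sₙ is their sum.

**Races.** A *(λ, ε)-race* has λ slots, each holding one mutation. At each step it evaluates one of them. Between steps it may:

- discard for good any mutation with n ≥ 1 and S ≤ εn, replacing it with a fresh one;
- accept a mutation in a slot, and halt.

Its choices may be randomized and may depend on the whole history and on all parameters. Algorithms 2, 4 and 5 of [6], inside their (1+λ) loop, are such races, with thresholds ε, 0 and 0.006.

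Let T be the number of evaluations before acceptance, with T = ∞ unless a good mutation is accepted. Let T* be the least t such that some (λ, ε)-race has P(T ≤ t) ≥ 1−δ on every instance.

**Properties of Ψ.** The function Ψ is an increasing bijection of [0, ∞). Since 1+5u ≥ (1+u) min(1+u, 4) for u ≥ 0,

$$\Psi(25s)\ge\Psi(s)+\min(\Psi(s),\ln4).\tag{2}$$

Moreover,

$$\lambda\Psi^{-1}(\ell/\lambda)\le\frac{64\,\ell}{fq^2}\quad\text{if }\ \epsilon\ge q/16\ \text{ or }\ \lambda\ge\ell/(4f).\tag{3}$$

In the first case, Ψ(s) ≥ fq²s/64. In the second, use Ψ⁻¹(x) ≤ (eˣ−1)²/γ² ≤ 3x²/γ² for x ≤ 1.

**Properties of likelihoods.** Let $P_\mu$ be the law of the evaluations X₁, X₂, … of a mutation of fitness μ. We also write P₀ for the law of a run in which all fitnesses are 0. Put

$$L=L_n=\prod_{k\le n}(1+qX_k)=e^{\theta S-\kappa n},\qquad e^{\pm\theta-\kappa}=1\pm q .$$

We have θ ≤ 2q and κ ≥ q²/2, so

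$$L\le e^{\theta(S-\epsilon n)}\quad\text{if }\epsilon\le q/16.\tag{4}$$

- *Property 1.* On the neutral instance, the history of t steps has density $\prod_m(1-f+fL_m)$ with respect to P₀, the product being over the mutations drawn. Requiring in addition that certain mutations be bad replaces their factors by 1−f.
- *Property 2.* If an event E is determined at a stopping time σ, with σ < ∞ and $L_\sigma\le1$ on E, then $P_q(E)=\mathbb E_0[L_\sigma;E]\le P_0(E)$.
- *Property 3.* Let D = min{n ≥ 1 : Sₙ ≤ εn}. For k ≥ 1,

$$\mathbb E_0[\sqrt{L_k};\,D>k]\le(q+k^{-1/2})\,e^{-q^2k/8}.$$

The first two are standard changes of measure. For the third, $\sqrt{L_k}$ is $\rho^k$ times the density of $P_\nu$, where ν = tanh(θ/2) ≤ q and $\rho=(\sqrt{1+q}+\sqrt{1-q})/2\le e^{-q^2/8}$. The ballot theorem then gives

$$P_\nu(D>k)\le P_\nu(S_1,\dots,S_k>0)=\mathbb E_\nu[\max(S_k,0)]/k\le\nu+k^{-1/2}.$$

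A race that has halted is regarded as frozen. A prime denotes a value after one more evaluation X.

## 3 Optimal progress rate of races

We prove (i) the lower bound in Eq. 1 (Section 3.1), (ii) the matching upper bound (Section 3.2), and (iii) the limit law for ε = 0 (Section 3.3).

### 3.1 Mild rejection: a lower bound for all races

A lucky neutral mutation blocks its slot until its lead disappears. The lower bound measures the probability that all slots are blocked in this way.

**Theorem 1: lower bound for every population size.** *On the neutral instance, every (λ, ε)-race satisfies:*

*(a) $P(T>t)\ge\frac35e^{-6fq^2t}$ for all integers t ≥ 0;*

*(b) $P(T>t)\ge(1-f)^\lambda e^{-\lambda\Psi(Ct/\lambda)}$ for all integers t ≥ λ, provided that ε ≤ q/16.*

*Consequently, the lower bound in Eq. 1 holds for all λ ≥ 1 and ε ≥ 0.*

Part (a) is of a known type [5] and is included for completeness. Both parts use the function ψ given by ψ(z) = z on [0, 1] and ψ(z) = 2−1/z on [1, ∞). It satisfies ψ(z) ≤ min(z, 2).

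**Lemma 1.** *If 𝔼R ≥ 1 and |R−1| ≤ r ≤ 1/2, then $\mathbb E\psi(zR)\ge\psi(z)-4r^2\mathbf 1_{z>2/3}$ for all z ≥ 0.*

**Proof:** If z ≤ 2/3, then zR stays where ψ is linear. In general, ψ is increasing and C¹, with |ψ″(x)| ≤ 2 min(1, x⁻³) almost everywhere. The first-order Taylor term at z has nonnegative mean. The remainder is at most z²r² min(1, 8/z³) ≤ 4r² in absolute value. □

**Proof of Theorem 1:** (a) Give each mutation the weight w = 1−f+fψ(L), which lies in [3/4, 5/4] and equals 1 for a fresh mutation. Lemma 1 with R = 1+qX gives

$$\mathbb E_0w'\ge w-4fq^2\ge e^{-6fq^2}w .$$

So $\mathbb E_0\prod w\ge e^{-6fq^2t}$ after t steps. The event T > t means that nothing has been accepted or that the accepted mutation is bad. By Property 1, its density is at least $\frac{1-f}{1+f}\prod w\ge\frac35\prod w$.

(b) Put s = t/λ ≥ 1 and

$$\alpha=3\epsilon+\frac1{64\sqrt s}\le\frac1{16},\qquad B=\frac{4\gamma}{\alpha}.$$

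For a mutation with y = S−εn, define

$$w_-=1-f+fL,\qquad w_+=1-f+fLe^{-2\theta y}+B\big(4\psi(e^{\alpha y}/4)-1\big).$$

Its weight is w = w₋ if y ≤ 0, and w = w₊ if y > 0. A fresh mutation has weight 1, and a discarded one has weight 1−f+fL. By Eq. 4, all weights lie in [3/4, 1+7B].

We first check that w = max(w₋, w₊) when |y| ≤ 2. In that range,

$$w_+-w_-=B(e^{\alpha y}-1)+fL(e^{-2\theta y}-1).$$

The first term has the sign of y and absolute value at least ¾Bα|y| = 3γ|y|. By Eq. 4, the second has absolute value at most

$$2f|\sinh\theta y|\le f|y|\sinh2\theta=\frac{2\gamma|y|}{1-q^2}\le3\gamma|y| .$$

This proves the claim. An evaluation changes y by less than 2, so only two cases arise.

- If y ≤ 0, then w′ ≥ w₋′. Hence 𝔼₀w′ ≥ w.
- If y > 0, then w′ ≥ w₊′. The term $Le^{-2\theta y}$ is multiplied by $e^{2\theta\epsilon}(1-qX)$, whose mean is at least 1. The term $e^{\alpha y}$ is multiplied by $R=e^{\alpha(X-\epsilon)}$. Here |R−1| ≤ 2α, and 𝔼₀R ≥ 1 because ln cosh α ≥ α²/3 ≥ αε. Lemma 1 gives
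$$\mathbb E_0w'\ge w-64B\alpha^2\,\mathbf 1_{e^{\alpha y}>8/3}.$$
When the indicator equals 1, we have w ≥ ¾(1+B).

In both cases $\mathbb E_0w'\ge(1-\beta)w\ge e^{-2\beta}w$, where β = 86α² min(1, B) ≤ 1/2.

If all λ slots hold bad mutations after step t and the decisions that follow it, then T > t. By Property 1,

$$P(T>t)\ge(1-f)^\lambda\,\mathbb E_0\!\!\prod_{\text{discarded}}\!\!w\ \ge\ \Big(\frac{1-f}{1+7B}\Big)^{\lambda}\mathbb E_0\prod_{\text{all}}w\ \ge\ \Big(\frac{(1-f)e^{-2\beta s}}{1+7B}\Big)^{\lambda}.$$

By the choice of α, we have B ≤ Cγ√s and

$$\beta s\le C\alpha\min(\alpha,\gamma)s\le C\epsilon\min(\epsilon,\gamma)s+C\min(1,\gamma\sqrt s).$$

Since $(1+Cu)e^{C\min(1,u)}\le1+C'u$ for all u ≥ 0 and a suitable constant C′, part (b) follows.

Finally, suppose P(T > t) ≤ δ. Part (a) gives t ≥ ℓ/(12fq²). By Eq. 3, it remains to treat ε < q/16 and λ < ℓ/(4f). Then t ≥ λ, and (b) gives Ψ(Ct/λ) ≥ ℓ/λ−2f ≥ 2f. Eq. 2 yields Ψ(25Ct/λ) ≥ ℓ/λ, as required. □

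### 3.2 Well scheduled evaluations: a matching upper bound

Algorithm 1 visits the slots in turn. It stays with a mutation while the likelihood ratio favors it, as in the sequential tests of [2, 11].

```
Parameters: λ, ε ≤ q/16, f, q, δ.  Let A = 4/(fδ).
for round = 1, 2, ... do
  for each slot do                      // one turn
    Evaluate its mutation once.
    while 1 < L < A do evaluate it again.
    if L ≥ A then accept it and halt.
    else if S ≤ εn then replace it.
```
**Algorithm 1:** A race with the optimal order of running time.

**Theorem 2: the lower bound is attained.** *For every λ ≥ 1, ε ≥ 0 and instance, Algorithm 1 with threshold min(ε, q/16) satisfies, with probability at least 1−δ,*

$$T\le C\Big(\lambda\Psi^{-1}(\ell/\lambda)+\frac{\ell}{fq^2}\Big).$$

**Lemma 2.** *Let (Sₖ) be a simple symmetric walk, s ≥ 1 an integer, and $M=\max_{0\le k\le s}(\epsilon k-S_k)$. There is an absolute c₀ > 0 such that $\mathbb Ee^{-\gamma M/8}\le e^{-\Psi(c_0s)}$.*

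**Proof:** Write a = γ/8, u = γ√s, d = ε min(ε, γ)s and $I=\mathbb Ee^{-aM}$. We must show that $I\le e^{-cd}/(1+cu)$.

Let $M^0=\max_{0\le k\le s}(-S_k)\le M$, and let p(z) = P(Sₛ = z). We use the standard binomial bound $p(z)\le Cs^{-1/2}e^{-cz^2/s}$. By reflection,

$$P(M^0=m,\ S_s=z)=p(z+2m)-p(z+2m+2)\qquad(m\ge0,\ z\ge-m).$$

Sums over z telescope, so

$$P(M^0=m)\le Cs^{-1/2},\qquad P(M^0=m,\ S_s>\epsilon s/2)\le Cs^{-1/2}e^{-c\epsilon^2s}.$$

On the event Sₛ ≤ εs/2, we have M ≥ M⁰/2+εs/4. Summing over m on this event and on its complement gives $I\le C_1u^{-1}e^{-cd}$ with C₁ absolute. This suffices when u ≥ 2C₁.

Now let u < 2C₁. With η = min(ε, a),

$$I\le\mathbb Ee^{-\eta(\epsilon s-S_s)}\le e^{-\eta\epsilon s/2}\le e^{-cd}.$$

The Paley–Zygmund inequality gives P(Sₛ ≤ −√s/2) ≥ 3/32, so also

$$I\le1-\tfrac3{32}(1-e^{-u/16})\le e^{-cu}.$$

The geometric mean of these two bounds completes the proof. □

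**Proof of Theorem 2:** By Eq. 3, we may assume ε ≤ q/16. Attach to each mutation its whole infinite sequence of evaluations. By Eq. 4, a mutation can be discarded only at its D-th evaluation, and it is discarded if it gets that far. Taken in the order of their first turns, the mutations are i.i.d. We exclude five events of total probability at most δ.

*Few mutations are used.* Call a mutation a *winner* if it is good and Lₙ > 1 for all n ≥ 1. A winner is almost surely accepted in its first turn. If σ is the first n ≥ 1 with Lₙ ≤ 1, then

$$P_q(\sigma<\infty)=\mathbb E_0[L_\sigma;\sigma<\infty]\le\tfrac12(1-q)+\tfrac12 .$$

So the probability p of being a winner lies in [γ/2, 1/4]. Except with probability δ² ≤ δ/4, there is a winner among the first N = ⌈4ℓ/γ⌉ mutations.

*The accepted mutation is good.* At acceptance S > 0. The likelihood of its evaluations under any μ ≤ 0 is then at most their likelihood under μ = 0. By Bayes' formula, a bad mutation is accepted with probability at most 1/(fA) = δ/4.

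*Non-accepting turns are short in total.* Let V count the evaluations of a mutation that fall in non-accepting turns and leave L > 1. Each such turn contains exactly one other evaluation. The event V ≥ k implies

$$E_k=\{D>k\text{ and }L_n>1\text{ for some }n\ge k\}.$$

This event is increasing in the outcomes, so $P_\mu(V\ge k)\le P_0(E_k)$ for μ ≤ 0. The same bound holds for μ = q by Property 2, applied at the end of the turn in which the count reaches k.

Under P₀, √Lₙ is a supermartingale. The maximal inequality from time k gives $P_0(E_k)\le\mathbb E_0[\sqrt{L_k};D>k]$. With b = q²/16, Property 3 yields

$$\mathbb Ee^{bV}\le1+b\sum_{k\ge1}(q+k^{-1/2})e^{-bk}\le1+2q .$$

By Markov's inequality, except with probability δ/8, the sum of V over the first N mutations is at most (2qN+ln(8/δ))/b ≤ Cℓ/(fq²).

*The accepting turn is short.* For k ≥ q⁻², a good mutation receives more than k evaluations with probability at most

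$$P_q(D>k,\ L_k<A)\le\sqrt A\ \mathbb E_0[\sqrt{L_k};D>k]\le2q\sqrt A\,e^{-q^2k/8}.$$

Take k = ⌈C ln(1/(fδ))/q²⌉, which is O(ℓ/(fq²)). Since Nfq ≤ 5ℓ, the probability that this happens to a good mutation among the first N is at most δ/8.

*There are few turns.* If λ ≥ N, the first step of the proof bounds the number of turns by N = O(ℓ/(fq²)). Assume λ < N, and now construct the run from an independent sequence of mutations for each slot.

Let W be the number of turns a mutation would take to be discarded or accepted. For k ≥ 1, put πₖ = P₀(D > k) ≤ 1/2. Then P(W > k) ≤ πₖ. For bad mutations this follows from W ≤ D and monotonicity. For good ones it follows from Property 2 at the end of turn k. Hence

$$P(W>k\mid\text{not a winner})\le\tfrac43\pi_k\le1-(1-\pi_k)^2\le P(D_1+D_2>k),$$

where D₁, D₂, … are independent copies of D under P₀.

Let G be the number of non-winners before the first winner in a slot, so that $P(G>x)\le e^{-px}$ for x ≥ 0. These non-winners use more than s turns with probability at most $P(D_1+\dots+D_{2G}>s)$.

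Realize the Dᵢ as the gaps between the weak descending ladder times of Sₖ−εk, for a symmetric walk independent of G. Each ladder step lowers the minimum by at most 2. Thus $D_1+\dots+D_{2G}>s$ implies M < 4G, with M as in Lemma 2. This has probability at most $\mathbb Ee^{-pM/4}\le e^{-\Psi(c_0s)}$.

The slots are independent, so the run outlasts round s+1 with probability at most $e^{-\lambda\Psi(c_0s)}$. For s = ⌈25Ψ⁻¹(ℓ/λ)/c₀⌉, Eq. 2 bounds this by δ/4. Otherwise there are at most λ(s+1) ≤ CλΨ⁻¹(ℓ/λ)+2N turns.

Adding the number of turns, the sum of V and the length of the accepting turn proves the theorem. □

**Corollary: choosing λ.** *Eq. 1 holds. For ε = 0, it reads*

$$T^*=\Theta\Big(\frac{\lambda(\delta^{-1/\lambda}-1)^2}{f^2q^2}+\frac{\ell}{fq^2}\Big).\tag{5}$$

*For λ ≥ ℓ and any ε, with q/0 = ∞, it reads*

$$T^*=\Theta\Big(\frac{\ell}{fq^2}\Big(1+\min\Big(\frac{\ell}{\lambda f},\frac q\epsilon\Big)\Big)\Big).\tag{6}$$

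*Over all values of the parameters, $T^*=O(\ell/(fq^2))$ if and only if max(λf/ℓ, ε/q) = Ω(1).*

**Proof:** Eq. 5 follows by inverting Ψ. Since Ψ(s) ≤ γ√s+εγs, we have Ψ⁻¹(x) ≥ ¼ min(x²/γ², x/(εγ)). This gives the lower bound in Eq. 6 for every λ, and hence the "only if".

Conversely, Ψ⁻¹(x) is at most (eˣ−1)²/γ² and at most x/(ε min(ε, γ)). This gives the "if". It also gives the upper bound in Eq. 6, because x²/γ² ≤ x/(εγ) when x ≤ 1 and ε < γ. □

**Remark:** Eq. 5 has three regimes. For λ ≤ ℓ, the cost is of order $\lambda\delta^{-2/\lambda}/(fq)^2$. For ℓ ≤ λ ≤ ℓ/f, the *total* number of evaluations falls like 1/λ. Beyond ℓ/f = Θ(log δ/log(1−f)), only a constant factor can be gained.

### 3.3 Without prior knowledge: the optimal limit law

We now take ε = 0. Algorithm 2 uses neither f nor q.

```
Parameters: λ, δ.  Mutations are numbered i = 1, 2, ... as drawn.
loop
  Evaluate a mutation with the smallest S; let i be its number.
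  if S ≥ sqrt(2n ln(4i²n²/δ)) then accept it and halt.
  else if S ≤ 0 then replace it.
```
**Algorithm 2:** Smallest lead first.

Lemma 3 below shows that there is a random variable $\tau_\lambda\ge0$ with

$$\mathbb Ee^{-v^2\tau_\lambda/2}=\lambda\int_0^\infty\Big(\cosh vx+\frac{\sinh vx}{v}\Big)^{-\lambda-1}dx\qquad(v>0).\tag{7}$$

**Theorem 3: optimal law for rare good mutations.** *Fix λ, q, δ and x > 0, and let f → 0 on the neutral instance.*

*(a) Every family of (λ, 0)-races, possibly depending on f, has limsup P(4f²q²T ≤ x) ≤ $P(\tau_\lambda\le x)$.*

*(b) Algorithm 2 has liminf P(4f²q²T < x) ≥ $P(\tau_\lambda<x)-\delta$. On every instance, it accepts a bad mutation with probability at most δ.*

*(c) $\mathbb E\tau_\lambda=2/(\lambda-2)$ if λ ≥ 3, and $\mathbb E\tau_\lambda=\infty$ if λ ≤ 2.*

The proof compares a race with a game. There are λ tokens on {0, 1, 2, …}, all starting at 0, and the player moves one token per step. A token away from 0 moves by ±1 with equal probabilities. Moving a token at 0 ends the game with probability γ. Otherwise that token goes to 0 or 1 with equal probabilities.

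Related problems of choosing which process to run are solved in [3, 8]. The interchange argument below is a standard device in scheduling.

**Lemma 3.** *Always moving a lowest token minimizes, for every t, the probability that the game outlasts t steps. Under this rule, the duration ζ satisfies 4γ²ζ → $\tau_\lambda$ in law as γ → 0. The mean of $\tau_\lambda$ is as in Theorem 3(c).*

**Proof:** *Optimality.* Let Qᵢ be the sub-Markov operator of a move of token i. These operators commute. The optimal survival probabilities are F₀ = 1 and $F_{t+1}=\min_iQ_iF_t$. They are symmetric in the positions (x₁, …, $x_\lambda$) and nonincreasing in t.

We show by induction on t that any lowest token j attains the minimum. This is clear for t = 0. If xᵢ = xⱼ, symmetry makes i and j equivalent. If xᵢ > xⱼ, then j is still lowest after i moves. So, at the current position,

$$Q_iF_t=Q_iQ_jF_{t-1}=Q_jQ_iF_{t-1}\ge Q_jF_t .$$

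In particular, the law of ζ does not depend on how ties are broken.

*The law.* Use the following order: for a = 0, 1, … and j = 1, …, λ, move token j until it reaches a+1. Let z = 1/cosh ω with ω > 0. For a single token started at 0, define

$$g_a=\mathbb E[z^{\text{time to reach }a};\ a\text{ is reached before the end}],$$
$$h_a=\mathbb E[z^{\text{time of the end}};\ \text{the end comes before }a\text{ is reached}].$$

As functions of the starting point k, both quantities solve φ(k) = z(φ(k−1)+φ(k+1))/2 for 0 < k < a. At 0 they satisfy

$$\varphi(0)=z\gamma\iota+z(1-\gamma)\frac{\varphi(0)+\varphi(1)}2 .$$

Here (ι, φ(a)) = (0, 1) for g and (1, 0) for h. Solving gives

$$g_a=\frac1{\cosh\omega a+r\sinh\omega a},\qquad h_a=\frac{2\gamma}{1-\gamma}\,\frac{\sinh\omega a}{\sinh\omega}\,g_a,\qquad r=\frac{\frac{1+\gamma}{1-\gamma}\cosh\omega-1}{\sinh\omega}.$$

It follows that $h_{a+1}-h_a=\frac{2\gamma}{1-\gamma}g_ag_{a+1}$. Summing over the stage (a, j) at which the game ends,

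$$\mathbb Ez^\zeta=\sum_{a\ge0}\sum_{j=1}^\lambda g_{a+1}^{\,j-1}g_a^{\,\lambda-j}(h_{a+1}-h_a)=\frac{2\gamma}{1-\gamma}\sum_{a\ge0}\sum_{j=1}^\lambda g_{a+1}^{\,j}g_a^{\,\lambda+1-j}.$$

Take $z=e^{-2\gamma^2v^2}$ and let γ → 0. Then ω ∼ 2γv and r → 1/v. Since gₐ ≤ 1/cosh ωa, this Riemann sum in x = 2γa converges to the right side of Eq. 7. As v → 0, that expression tends to $\lambda\int_0^\infty(1+x)^{-\lambda-1}dx=1$. The continuity theorem for Laplace transforms gives both the existence of $\tau_\lambda$ and the convergence.

*The mean.* The integrand in Eq. 7 is convex in v², being a limit of powers of Laplace transforms. We may therefore differentiate in v² at 0 by monotone convergence. Since

$$\cosh vx+\frac{\sinh vx}v=1+x+\frac{v^2}2\Big(x^2+\frac{x^3}3\Big)+O(v^4),$$

we obtain

$$\mathbb E\tau_\lambda=\lambda(\lambda+1)\int_0^\infty\frac{x^2+x^3/3}{(1+x)^{\lambda+2}}\,dx .$$

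This diverges for λ ≤ 2. For λ ≥ 3 it equals $\frac2{\lambda-1}+\frac2{(\lambda-1)(\lambda-2)}=\frac2{\lambda-2}$. □

**Proof of Theorem 3:** Only (a) and (b) remain. Throughout, t = O(γ⁻²) is an integer.

*From races to tokens.* Run any (λ, 0)-race under P₀, and place token i at xᵢ = max(S, 0) for the mutation in slot i. Let Zₜ count the evaluations, among the first t steps, made from S = 0.

An evaluation from S ≥ 0 moves a token as in the game, apart from the ending. Evaluations from S < 0, discards and frozen steps change neither the tokens nor Z. Hence $(1-\gamma)^{Z_k}F_{t-k}$, evaluated at the positions after step k, is a submartingale, and

$$\mathbb E_0(1-\gamma)^{Z_t}\ge P(\zeta>t).\tag{8}$$

Call Algorithm 2 without its acceptance test the *free run*. By Lemma 3, the free run gives equality in Eq. 8.

Also, Σxᵢ−Zₖ/2 is a martingale, and Σxᵢ² has drift at most 1 per step. By Cauchy–Schwarz, 𝔼₀Zₜ ≤ 2√(λt).

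*Weights.* Give each mutation the weight w = 1−f+fU, where $U=e^{-\theta|S|-\kappa n}$. Then U ≤ w ≤ 1, and U = L for discarded mutations. An evaluation multiplies U by 1−q if S = 0, and by 1−sgn(S)qX otherwise. After t steps, therefore, ∏w = KΛ with

$$K=\prod_{\text{steps from }S=0}\Big(1-\frac{\gamma U}w\Big),\qquad\Lambda=\prod_{\text{steps from }S\ne0}(1-\xi X),\qquad\xi=\operatorname{sgn}(S)\frac{\gamma U}w .$$

In each factor, S, U and w are taken just before the step. We have $(1-\gamma)^{Z_t}\le K\le1$. The first inequality is an equality for the free run, where only fresh mutations are evaluated from S = 0.

The product Λ is a positive P₀-martingale of mean 1. At most Zₜ mutations have been evaluated, $|\xi|\le\frac43\gamma e^{-\kappa n}$, and $\sum_{n\ge0}e^{-2\kappa n}=q^{-2}$. So Σξ² ≤ 2f²Zₜ, and

$$\mathbb E_0[-\ln\Lambda]\le\mathbb E_0\sum\xi^2\le4f^2\sqrt{\lambda t}\to0 .$$

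Pinsker's inequality gives 𝔼₀|Λ−1| → 0. With Eq. 8,

$$\mathbb E_0\prod w\ge P(\zeta>t)-o(1),\tag{9}$$

and the two sides differ by o(1) for the free run.

*Part (a).* Since w ≤ 1, Property 1 gives

$$P(T>t)\ge P(\text{all slots hold bad mutations})\ge(1-f)^\lambda\,\mathbb E_0\prod w .$$

Apply Eq. 9 and Lemma 3 with t = ⌊x/(4γ²)⌋.

*Part (b).* By Hoeffding's inequality, the probability of accepting a bad mutation is at most $\sum_{i,n}\delta/(4i^2n^2)\le\delta$.

Consider the free run on the neutral instance. Call a mutation *permanent* if it is good and Sₙ > 0 for all n ≥ 1. A good mutation at S ≥ 1 returns to 0 with probability $e^{-2\theta S}$, and $Le^{-2\theta S}=U$. So the probability that no permanent mutation has been evaluated by time t is exactly 𝔼₀∏w, which is P(ζ > t)+o(1).

It remains to bound the delay before acceptance. Put $n_0=\lceil f^{-1/4}\rceil$. Each of the following holds with probability 1−o(1).

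- Every good mutation numbered i ≤ λ+t has $S_{n_0}\ge qn_0/2$. The failure probability is at most $(\lambda+t)e^{-q^2n_0/8}$. For small f, the value qn₀/2 exceeds the acceptance threshold of all these mutations.
- Within 4λn₀³ steps after any time k ≤ t, there is a moment when all slots have S ≥ n₀. Until that moment, Σ min(xᵢ, n₀)² has drift at least 1/2, since all fitnesses are nonnegative. From any state, the expected wait is thus at most 2λn₀². Markov's inequality on n₀ successive blocks, with a union bound over k, gives a failure probability of at most $(t+1)2^{-n_0}$.

On these two events, a permanent mutation evaluated by time t has had n₀ evaluations, and has crossed its threshold, by time t+4λn₀³ = t+o(γ⁻²). Algorithm 2 agrees with the free run until it halts. Hence

$$P\big(T\le t+o(\gamma^{-2})\big)\ge P(\zeta\le t)-\delta-o(1).$$

Take t = ⌊x′/(4γ²)⌋ with x′ < x, apply Lemma 3, and let x′ increase to x. □

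**Remark:** It is classical that the first of λ independent symmetric walks reaches a given level in finite mean time only if λ ≥ 3 [10]. Theorem 3 shows that the same threshold governs the limit law of races, however their evaluations are allocated.

## 4 Conclusion

The results describe how far the races of [6] can be improved while keeping their population size and rejection threshold.

- **The population size.** Eq. 1 gives the optimal order for every λ and ε. Away from the regime ε = Ω(q), no choice of confidence bounds, schedule or replacement policy reaches the unconstrained optimum with a population of smaller order than log δ/log(1−f).
- **Rejection by the sign of the average.** For rare good mutations among neutral ones, the best limiting progress rate is 2 max(λ−2, 0)f²q², and Algorithm 2 attains the corresponding law up to its risk. A faster algorithm with the same population must discard some mutations that are ahead of the parent.

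The lower bounds also apply to the wider class of evaluations in [−1, 1], while the upper bounds are proved for wins and losses. Algorithm 1 uses f and q, and we have not determined how much of Eq. 1 can be attained without them.

## References

1. S. Assadi and C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In *STOC*, 2020. arXiv:2004.04666.
2. K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. In *COLT*, 2014. arXiv:1202.3639.
3. I. Dumitriu, P. Tetali, and P. Winkler. On playing golf with two balls. *SIAM J. Discrete Math.*, 16, 2003.
4. X.-Y. Gong and M. Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995, 2023.
5. R. de Heide, J. Cheshire, P. Ménard, and A. Carpentier. Bandits with many optimal arms. In *NeurIPS*, 2021. arXiv:2103.12452.
6. J.-B. Hoock and O. Teytaud. Progress rate in noisy genetic programming for choosing λ. In *Artificial Evolution*, 2011. HAL inria-00622150.
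7. F. Hutter, H. H. Hoos, and K. Leyton-Brown. Sequential model-based optimization for general algorithm configuration. In *LION 5*, 2011.
8. S. Jacka, J. Warren, and P. Windridge. Minimizing the time to a decision. *Ann. Appl. Probab.*, 21, 2011. arXiv:0911.5413.
9. K. Jamieson, D. Haas, and B. Recht. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037, 2016.
10. K. Lindenberg, V. Seshadri, K. E. Shuler, and G. H. Weiss. Lattice random walks for sets of random walkers. First passage times. *J. Stat. Phys.*, 23, 1980.
11. M. L. Malloy, G. Tang, and R. D. Nowak. The sample complexity of search over multiple populations. *IEEE Trans. Inform. Theory*, 59, 2013. arXiv:1209.1380.
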